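# Gaussian Noise from Sums of Five-Sided Dice

Claude

*Autonomous unpublished manuscript*

## Abstract

Franzese et al. sample differential privacy noise in secure multiparty computation (MPC) by rolling secret fair dice, that is, by reading public tables at random positions. Their dice form a chain: reaching statistical distance $2^{-\lambda}$ takes $\lambda$ large dice, and every link costs a secure multiplication. We ask what remains possible when the dice are small and their outcomes may only be *added*.

For Gaussian noise there is a sharp threshold. A sum of $k$ dice with at most four faces has error $\Omega(1/k)$. With five faces, $\mathrm{poly}(\lambda)+\log_5\sigma$ dice come within $2^{-\lambda}$ of the discrete Gaussian of any width $\sigma\ge 2^{3\lambda}$. A variant samples this distribution by a quadratic polynomial in $\mathrm{poly}(\lambda)+\log_2\sigma$ random bits, and hence in multiplicative depth one, which is optimal. Large width is necessary for an arithmetic reason: however many dice are used, the error is bounded below in terms of the primes that fail to divide $\sigma^2$. As a function of the width alone, the best attainable error is $\exp(-(\log\sigma)^{2+o(1)})$.

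## 1 Introduction

In differentially private collaborative learning, the parties need noise that none of them knows. Franzese et al. [5] produce it with a *dice ensemble*. A first die approximates the target distribution, and some of its faces defer to a second die, which approximates the error of the first. Each further die halves the error. Under homomorphic encryption each deferral is a ciphertext multiplication, and long chains require bootstrapping.

Adding the outcomes of dice needs no multiplication, and the central limit theorem suggests that addition should suit Gaussian noise. The difficulty is the rate. Cryptographic use calls for error $2^{-\lambda}$, whereas the classical bounds decay polynomially in the number of summands. Reaching that error requires cancelling a growing number of cumulants, using dice that each have only a few faces and no adjustable probabilities. We determine when this can be done.

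**Table 1: Sampling a discrete Gaussian of width $\sigma$ with error $2^{-\lambda}$.**

| Method | Faces per die | Number of dice | Width |
|---|---|---|---|
| Chained dice [5] | $O(\sigma\sqrt\lambda)$ | $O(\lambda)$ | $\sigma\ge1$ |
| Added dice (Theorem 4) | at most 4 | $\Omega(2^\lambda)$ | any large $\sigma$ |
| Added dice (Theorem 3) | 5 | $\lambda^{O(1)}+\log_5\sigma$ | $\sigma\ge2^{3\lambda}$ |
| Added dice (Theorem 5) | any constant | no number suffices | large powers of two with $\sigma=2^{o(\lambda)}$ |

**Summary of Contributions.**

- *Fast convergence.* For every $T\ge5$, there are $k$ fair $T$-sided dice with real faces whose sum is within $\exp(-k^{\Omega(1)})$ of the normal law in Kolmogorov distance (Theorem 2). Rounding the faces gives wide discrete Gaussians in statistical distance (Theorem 3).
- *Optimal depth.* These discrete Gaussians can be sampled from polynomially many random bits with one layer of multiplications. Without multiplications, $\Omega(2^\lambda)$ bits are needed (Corollary 1).
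- *Limits of addition.* Four faces do not suffice (Theorem 4). For any fixed number of faces, a congruence between cumulants forces error at least $\exp(-O(\log^2\sigma))$ (Theorem 5). This is attained for special widths, up to a factor $\log\log\sigma$ in the exponent (Theorem 6).

## 2 Background

### 2.1 Noise Sampling in MPC

**Sampling by selection.** Wei et al. [15] and Fu and Wang [6] sample discrete Gaussians by rejection. Franzese et al. [5] and Meisingseth et al. [11] use table lookups. These methods reach negligible error by computing secret decisions that select among candidate values. We know of no earlier Gaussian sampler with error $2^{-\lambda}$ that is an integer polynomial of constant degree in $\mathrm{poly}(\lambda,\log\sigma)$ random bits.

**Sampling by addition.** Dwork et al. [3] add fair coins to obtain binomial noise. The work closest to ours is that of Kii, Ichikawa and Miura [8], who add lookups from a small table. Both papers aim at a privacy guarantee for the resulting noise. We require closeness to the Gaussian itself, as in [5], so that any analysis of a Gaussian mechanism carries over. Convolution methods in lattice cryptography [12] build wide Gaussians by adding narrow ones, but their summands must already be accurate to about $2^{-\lambda}$.

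### 2.2 Rates in the Central Limit Theorem

Klartag and Sodin [9] showed that unequal weights improve the Berry–Esseen rate from $k^{-1/2}$ to $k^{-1}$. The obstacle at that point is the fourth cumulant, which also drives our Theorem 4.

Studying cumulants through the zeros of generating functions is an established method. Michelen and Sahasrabudhe [13], in particular, combine it with harmonic functions on sectors. Our passage from weighted to unweighted dice adapts Kane's construction of designs [7], which applies a topological argument to a one-sided inequality. The main new step is to prove such an inequality for dice with only a polynomial loss.

## 3 Preliminaries & Notation

The number of faces $T$ is fixed. Positive constants $c,C$, and the meaning of "large", depend only on $T$. Constants may change from line to line. Logarithms are natural unless a base is shown.

### 3.1 Dice and Cumulants

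**Definition 1.** *A $T$-sided **die** is an array of $T$ real numbers, identified with a uniformly random entry. Its **range** is its largest face minus its smallest. A **dice sum** is a sum of independent dice, which need not be identical.*

Repeating faces shows that dice whose size divides $T$ are also $T$-sided. We write $\varphi_X(t)=\mathbb E e^{itX}$, and define cumulants by $\log\mathbb E e^{zX}=\sum_r\kappa_r(X)z^r/r!$. They add over independent summands, and $\kappa_r(\rho X)=\rho^r\kappa_r(X)$.

**Fact 1.** *A $T$-sided die $D$ with range $\Delta$ and variance $V$ satisfies $\Delta^2\le 2TV$ and $|\kappa_r(D)|/r!\le 2V(2\Delta)^{r-2}$ for $r\ge2$.*

*Proof:* The two extreme faces contribute at least $\Delta^2/(2T)$ to $V$. If $D$ is centered and $|z|\le1/(2\Delta)$, then $|\mathbb E e^{zD}-1|\le V|z|^2\le1/16$. Hence $|\log \mathbb E e^{zD}|\le2V|z|^2$, and Cauchy's estimate applies. □

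The function $\mathbb E e^{zD}$ has exponential type, and its zeros come in non-real conjugate pairs. We call those in the upper half-plane the *zeros of $D$*. Hadamard factorization gives, for $r\ge 2$,

$$P_r(D):=-\frac{\kappa_r(D)}{2(r-1)!}=\sum_{\zeta\text{ a zero of }D}\operatorname{Re}\zeta^{-r}.\tag{1}$$

### 3.2 Discrete Gaussian Distribution

We write $SD$ for statistical distance. The Kolmogorov distance is the largest difference between two distribution functions.

For $\sigma\ge1$, let $Z_\sigma$ have mass proportional to $e^{-x^2/2\sigma^2}$ on $\mathbb Z$. Its variance is at most $\sigma^2$, its largest mass is at most $1/(\sigma\sqrt{2\pi})$, and $\Pr[|Z_\sigma|\ge x]\le2e^{-x^2/2\sigma^2}$ [2]. Comparing sums with integrals puts it within Kolmogorov distance $O(1/\sigma)$ of $\mathcal N(0,\sigma^2)$. Poisson summation gives

$$\varphi_{Z_\sigma}(t)=e^{-\sigma^2t^2/2}+O(e^{-\sigma^2})\qquad(|t|\le\pi).\tag{2}$$

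### 3.3 Classical Inequalities

- *Markov* [1]. A polynomial $g$ of degree at most $R$ on an interval of length $\ell$ satisfies $\max|g'|\le (2R^2/\ell)\max|g|$.
- *Harnack* [14]. On a compact subset of a planar domain, the values of a nonnegative harmonic function differ by at most a constant factor. The factor is unchanged when both sets are translated or rescaled.
- *Esseen* [4]. For $\Theta>0$, the Kolmogorov distance from $X$ to $\mathcal N(0,1)$ is $O\big(\int_{-\Theta}^{\Theta}|\varphi_X(t)-e^{-t^2/2}|\,dt/|t|+1/\Theta\big)$.

## 4 Method

**Section Outline.** Section 4.1 shows that any one even cumulant can be given either sign. Section 4.2 cancels many cumulants at once using polynomially many dice. Section 4.3 deduces closeness to the Gaussian, and Section 4.4 gives the MPC sampler.

Throughout this section $T\ge4$. For $T\ge5$, an *admissible* die is any $T$-sided die. For $T=4$, we also admit the real multiples of

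$$E=[-1,1,0,0,0,0,0,0].$$

The case $T=4$ is used only for the depth-one sampler.

### 4.1 Controlling One Cumulant

**Definition 2.** *For integers $a,b\ge1$ and $s\in[-1,1]$, the **sliding die** $S_{a,b}(s)$ has $a$ faces equal to $-1$, $b$ faces equal to $1$, and one face equal to $s$.*

**Lemma 1.** *For each $j\ge1$, the die $S_{a,b}(s)$ has exactly one zero $z_j(s)$ with*
$$\pi(j-\tfrac34)<\operatorname{Im}z<\pi(j-\tfrac14).$$
*It has no other zeros. Each $z_j(s)$ is simple and depends smoothly on $s$.*

*Proof:* The zeros solve $ae^{-z}+be^z+e^{sz}=0$. For $z=x+iy$,
$$|ae^{-z}+be^z|^2=a^2e^{-2x}+b^2e^{2x}+2ab\cos2y .$$
When $\cos 2y\ge0$, this exceeds $e^{2|x|}\ge|e^{sz}|^2$. When $|s|<1$, it also exceeds $|e^{sz}|^2$ for all large $|x|$. The function $ae^{-z}+be^z$ has one zero in each strip, at $\frac12\log(a/b)+i\pi(j-\frac12)$, so Rouché's theorem gives the count. For $s=\pm1$, use this explicit formula with $a$ or $b$ increased by one. Smoothness follows from the implicit function theorem. □

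Define the *slope* of $z$ as $\operatorname{sl}(z)=|\operatorname{Re}z|/\operatorname{Im}z$. Let $S(s)$ be the $T$-sided sliding die with $a=\lfloor T/2\rfloor$ and $b=T-1-a$. Its first zero sweeps out a cone that strictly contains its other zeros.

**Lemma 2.** *For $S(s)$, let $\tau=\max_s\operatorname{sl}(z_1(s))$. Then $\tau>0$, the slope of $z_1(s)$ takes every value in $[0,\tau]$, and $\operatorname{sl}(z_j(s))\le4\tau/5$ for all $j\ge2$ and all $s$.*

*Proof:* Put $x_0=\frac12\log\frac{a+1}{b}>0$. Then $z_1(-1)=x_0+i\pi/2$, so $\tau\ge2x_0/\pi$. Also $\operatorname{Re}z_1(1)=\frac12\log\frac a{b+1}\le0$, so continuity gives every slope in $[0,\tau]$.

Let $z=x+iy$ be a zero other than the first. Since $y>5\pi/4$, the claim holds whenever $|x|\le2x_0$.

If $T\ge5$, then $b\ge2$ and $a\in\{b,b+1\}$, which imply $ab^2\le(b-1)(a+1)^2$. The triangle inequality in the equation for $z$ gives $(b-1)e^{2|x|}\le a$. Hence $|x|\le2x_0$.

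If $T=4$, the equation is $2e^{-z}+e^z+e^{sz}=0$, and the triangle inequality excludes $x<0$. For $x>2x_0=\log3$ we get $|1+e^{-(1-s)z}|<2/9$. Thus $(1-s)z$ is within $0.26$ of an odd multiple of $i\pi$, and $\operatorname{sl}(z)<0.1<4\tau/5$. □

**Lemma 3.** *For every even $r\ge4$, the cumulant $\kappa_r$ takes both signs on admissible dice.*

*Proof:* The die $[1,\dots,T]$ has $\kappa_r=B_r(T^r-1)/r$, where $B_r$ is the Bernoulli number. So it has $\kappa_4<0$, $\kappa_6>0$ and $\kappa_8<0$. A die with faces in $\{0,1\}$ and variance $v$ has
$$\kappa_4=v(1-6v),\qquad\kappa_6=v(1-30v+120v^2),\qquad\kappa_8=v(1-126v+1680v^2-5040v^3).$$
With a single $1$ and $T\ge5$, we have $v\le4/25$ and $\kappa_4>0$. For $T=4$, use $\kappa_4(E)=1/16$. With $\lfloor T/4\rfloor$ ones, we have $v\in[6/49,3/16]$. On this interval $\kappa_6/v$ is convex and negative at both ends, while $\kappa_8/v$ is concave and positive at both ends.

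Now let $r\ge10$. Start with $\lfloor T/2\rfloor$ faces at $-1$ and the rest at $1$. Slide faces to $-1$, one at a time, until only one remains at $1$. By Lemma 1, the first zero moves continuously from $\operatorname{Re}z\le0$ to $\frac12\log(T-1)+i\pi/2$. Its final angle from the imaginary axis is at least $\arctan((\log 3)/\pi)>\pi/10$.

This angle therefore passes through both $0$ and $\pi/r$. At these two moments $z_1^{-r}$ is real, with opposite signs, and $|z_1|<(3\pi/4)/\cos(\pi/10)<0.8\pi$. Since $\sum_{j\ge2}\big(0.8/(j-\frac34)\big)^r<1$, the first zero determines the sign in (1). □

### 4.2 Cancelling Many Cumulants

Fix an even $R\ge4$. A *test* is a function on dice of the form
$$H(D)=\sum_{r=4,6,\dots,R}c_rP_r(D),\qquad c_r\in\mathbb R.$$
A test that was positive on all nonconstant dice would make cancellation impossible. A test whose negative values were all tiny would make it expensive. Our key lemma rules out both.

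**Lemma 4.** *There is a compact family $\mathcal K$ of admissible dice, closed under multiplication by numbers in $[0,1]$, with the following property. Every test with $H\ge-1$ on $\mathcal K$ satisfies $|H|\le R^C$ on $\mathcal K$, and $|c_r|\le R^{Cr}$ for all $r$.*

The proof is in Appendix A.1. By (1), a test is a harmonic function summed over the zeros of a die. Lemma 2 and Harnack's inequality show that an almost nonnegative test can decay only polynomially as the dice shrink. On very small dice it must therefore be governed by a bounded number of cumulants, and Lemma 3 forces it to change sign there.

**Theorem 1.** *For every even $R\ge4$, there is a nonconstant sum of at most $R^C$ admissible dice whose cumulants of orders $1$ and $3,4,\dots,R$ all vanish.*

*Proof:* Let $v(D)=(P_4(D),P_6(D),\dots,P_R(D))\in\mathbb R^n$, and let $K=R^C$ be the bound in Lemma 4. The set $v(\mathcal K)$ spans $\mathbb R^n$. Otherwise a nonzero test would vanish on $\mathcal K$, and its multiples would violate the bound on $c_r$.

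Choose $D_1,\dots,D_n\in\mathcal K$ to maximize $|\det(v(D_1),\dots,v(D_n))|$, and use the vectors $e_i=v(D_i)$ as the coordinate basis. By Cramer's rule, $v(\mathcal K)\subseteq[-1,1]^n$.

The convex hull of $v(\mathcal K)$ is compact and contains $0$. By Lemma 4, no hyperplane separates it from $-e_i/K$. Carathéodory's theorem then gives
$$-e_i=\sum_{l=0}^{n}y_{il}\,v(D_{il}),\qquad D_{il}\in\mathcal K,\quad y_{il}\ge0,\quad \sum_l y_{il}=K.$$
For $u\in\mathbb R^n$, give $D_i$ weight $\max(u_i,0)$ and give $D_{il}$ weight $\max(-u_i,0)\,y_{il}$. These $L=n(n+2)$ weights are continuous in $u$, and the weighted sum of the vectors is $u$.

Replace each die $D$ of weight $y$ by $\lfloor y\rfloor$ copies of $D$ and one copy of $\{y\}D$, where $\{y\}$ is the fractional part. Their total vector $\lfloor y\rfloor v(D)+v(\{y\}D)$ is continuous in $y$, including at integers. It differs from $yv(D)$ by at most $2$ in each coordinate. The whole collection thus has total vector $u+\eta(u)$, where $\eta$ is continuous and $\|\eta\|_\infty\le2L$.

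By Brouwer's theorem, $u\mapsto-e_1-\eta(u)$ has a fixed point in $[-2L-1,2L+1]^n$. At this point the collection has total vector $-e_1$ and contains $O(n^3K)$ dice. Adding the nonconstant die $D_1$ gives a dice sum $W$ whose even cumulants of orders $4$ to $R$ vanish. The difference of two independent copies of $W$ also has vanishing odd cumulants. □

### 4.3 Statistical Closeness to the Gaussian

**Theorem 2.** *For every large integer $\lambda$, some sum of at most $\lambda^C$ admissible dice is within Kolmogorov distance $2^{-\lambda}$ of $\mathcal N(0,1)$.*

*Proof:* Let $G$ be the sum from Theorem 1 with $R=2\lambda$, scaled so that the largest range among its dice is $1$. By Fact 1, its variance $V$ is at least $c$, and
$$\log\varphi_G(t)=-\tfrac12Vt^2\,\big(1+O(2^{-R})\big)\qquad(|t|\le\tfrac14).$$
For independent copies $G_{il}$ of $G$, put
$$X=\rho\sum_{i=0}^{R}\sum_{l=1}^{m}2^{-i}G_{il},$$
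where $\rho>0$ makes the variance $1$. In particular $\rho^2\le C/m$.

For $|t|\le1/(4\rho)$ we have $\log\varphi_X(t)=-\frac12t^2(1+O(2^{-R}))$, and so
$$|\varphi_X(t)-e^{-t^2/2}|\le C2^{-R}t^2e^{-t^2/4}.$$
For $1/(4\rho)\le|t|\le2^R/(4\rho)$, some index $i$ has $\rho2^{-i}|t|\in[\frac18,\frac14]$. The $m$ copies at that scale give $|\varphi_X(t)|\le e^{-cm}$. In this range we also have $e^{-t^2/2}\le e^{-cm}$.

Esseen's inequality bounds the distance by $O(2^{-R}+Re^{-cm})$. Take $m$ to be a large constant multiple of $\lambda$. □

To obtain integer noise, we round the faces and then smooth with a short uniform variable.

> **Algorithm 1** (Dice Sum Approximation of $Z_\sigma$)
>
> **Input:** an integer $\lambda$ and a width $\sigma\ge2^{3\lambda}$.
> **Output:** a list of admissible dice with integer faces.
>
> 1. Take the dice of Theorem 2 for error $2^{-3\lambda}$.
> 2. Multiply every face by $\sigma$ and round it toward zero.
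> 3. Let $\ell=\lfloor\log_T(\sigma2^{-\lambda})\rfloor$. For $0\le i<\ell$, append the die $T^i\cdot[0,1,\dots,T-1]$.

**Theorem 3.** *For every large integer $\lambda$ and every $\sigma\ge2^{3\lambda}$, Algorithm 1 gives at most $\lambda^C+\log_T\sigma$ admissible integer dice whose sum $X$ satisfies $SD(X,Z_\sigma)\le2^{-\lambda}$.*

*Proof:* Rounding toward zero preserves admissibility. Write $X=W+U$, where $W$ is the sum from step 2 and $U$ is uniform on $\{0,\dots,L-1\}$, with $L=T^\ell$. Rounding moves the sum by at most $\lambda^C$. The Kolmogorov distance between $W$ and $Z_\sigma$ is therefore some $\delta\le\lambda^C2^{-3\lambda}$.

Since $\Pr[W+U=x]=\Pr[x-L<W\le x]/L$, the masses of $W+U$ and $Z_\sigma+U$ differ by at most $2\delta/L$ at each point. Sum over $-\lambda\sigma\le x<\lambda\sigma+L$, and use the tail bound for $Z_\sigma$ elsewhere. As $L\ge\sigma2^{-\lambda}/T$, we obtain
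$$SD(W+U,Z_\sigma+U)\le\frac{2\delta}{L}(2\lambda\sigma+L+1)+2e^{-\lambda^2/2}\le\lambda^C2^{-2\lambda}.$$
By unimodality, $SD(Z_\sigma+1,Z_\sigma)$ equals the largest mass of $Z_\sigma$. Hence $SD(Z_\sigma+U,Z_\sigma)\le L/(\sigma\sqrt{2\pi})\le0.4\cdot2^{-\lambda}$. □

### 4.4 MPC Sampling in Depth One

**Corollary 1.** *For large $\lambda$ and $\sigma\ge2^{3\lambda}$, there is an integer polynomial of degree two in at most $\lambda^C+\log_2\sigma$ uniform bits whose value is within statistical distance $2^{-\lambda}$ of $Z_\sigma$. An integer polynomial of degree one needs $\Omega(2^\lambda)$ bits for the same accuracy.*

*Proof:* Apply Theorem 3 with $T=4$. A four-sided integer die is a multilinear integer polynomial in two bits. The die $E$ has the law of $(b_1-b_2)(b_3-b_4)$ for uniform bits $b_i$. A polynomial of degree one is a sum of two-sided dice, so Theorem 4 below gives the lower bound. □

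Suppose that the parties hold encryptions of secret random bits, as in [5]. They then obtain encrypted noise, reduced modulo the plaintext modulus, from one layer of $\lambda^C$ ciphertext multiplications followed by a public linear combination. No intermediate value is opened.

The privacy guarantee of the Gaussian mechanism depends on the ratio of sensitivity to width [2]. The condition on $\sigma$ can therefore be met by scaling up both the query and the noise, at the cost of $3\lambda$ more bits of plaintext.

## 5 Limits of Addition

### 5.1 From Statistical Distance to Cumulants

**Lemma 5.** *Let $\sigma$ be large, and let $X$ be a sum of $T$-sided integer dice with variance $V$ and $\varepsilon=SD(X,Z_\sigma)\le c$. Then $V\le C\sigma^2$. The function*
$$\psi(t)=\log|\varphi_X(t/\sigma)|+\frac{t^2}2=\Big(1-\frac V{\sigma^2}\Big)\frac{t^2}2+\sum_{r=4,6,\dots}(-1)^{r/2}\frac{\kappa_r(X)}{r!\,\sigma^r}t^r$$
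*extends analytically from the real line to the disc $|t|\le c$, where $|\psi|\le1$. For real $|t|\le c$, it satisfies $|\psi(t)|\le C(\varepsilon+e^{-\sigma^2})$.*

*Proof:* Let $\tilde X$ be the difference of two independent copies of $X$. By Fact 1, every die has range at most $\sqrt{2TV}$, and $\mathbb E\tilde X^4=12V^2+2\kappa_4(X)\le CV^2$. The Paley–Zygmund inequality gives $\Pr[\tilde X^2\ge V]\ge c_1$ for a constant $c_1>0$. The corresponding probability for $Z_\sigma$ is at most $2\sigma^2/V$. Thus $c_1-2\varepsilon\le2\sigma^2/V$, which bounds $V$.

All ranges are now $O(\sigma)$, so Fact 1 bounds the series on a disc of constant radius. The last claim follows from (2) and $|\varphi_X-\varphi_{Z_\sigma}|\le2\varepsilon$. □

### 5.2 Number of Faces

**Theorem 4.** *For large $\sigma$, every sum $X$ of $k$ integer dice with at most four faces each satisfies $SD(X,Z_\sigma)\ge c/k$.*

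*Proof:* Consider a centered nonconstant die with faces $x_1,\dots,x_n$, where $n\le4$, and put $Q=\sum x_i^2$. Cauchy–Schwarz gives $x_i^2\le\frac{n-1}nQ$, so $n\sum x_i^4\le(n-1)Q^2$. For $n=4$ this is strict, since equality would require every nonzero $x_i^2$ to equal $3Q/4$. In all cases $\kappa_4<0$. By compactness, $\kappa_4\le-c\kappa_2^2$.

Let the dice $D_j$ have variances $V_j$. We may assume that $\varepsilon=SD(X,Z_\sigma)$ is below a small constant, and apply Lemma 5 with $T=12$. For a small constant $t>0$, Fact 1 gives
$$\psi(2t)-4\psi(t)=\sum_j\left(\frac{\kappa_4(D_j)\,t^4}{2\sigma^4}+O\Big(\frac{V_j^3t^6}{\sigma^6}\Big)\right)\le-\frac c{\sigma^4}\sum_jV_j^2 .$$
Hence $\varepsilon+e^{-\sigma^2}\ge c\sigma^{-4}\sum_jV_j^2$.

The expansion $\psi(t)=(1-V/\sigma^2)t^2/2+O(t^4)$ shows that $V\ge\sigma^2/2$. Nonconstant integer dice have $V_j\ge c$, so $\sum V_j^2\ge c\sigma^2$ and the term $e^{-\sigma^2}$ can be absorbed. Finally, $\sum V_j^2\ge V^2/k$. □

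### 5.3 Width of the Noise

Integer faces create an obstruction that real faces do not. The following lemma is an instance of the standard argument for Kummer's congruences [10].

**Lemma 6.** *If $X$ is a sum of $T$-sided integer dice, then $T^r\kappa_r(X)\in\mathbb Z$ for all $r$. For every prime $p\nmid T$,*
$$\kappa_{p+1}(X)\equiv\kappa_2(X)\pmod p$$
*in the ring $\mathbb Z_{(p)}$ of rationals whose denominators are prime to $p$.*

*Proof:* The moments of one die lie in $T^{-1}\mathbb Z$, and $\kappa_r$ is an integer polynomial of degree at most $r$ in them. This gives the first claim.

Let $f(u)=\mathbb E u^X$ and $\vartheta=u\,\frac{d}{du}$. As a power series in $u-1$, the function $f$ has coefficients in $\mathbb Z_{(p)}$ and constant term $1$. So $g=\vartheta f/f$ also has coefficients in $\mathbb Z_{(p)}$, and $\kappa_{j+1}=(\vartheta^jg)(1)$.

For $j\le p$, this value depends only on $g$ modulo $(u-1)^{p+1}$. We may thus replace $g$ by a polynomial $\sum_ng_nu^n$ over $\mathbb Z_{(p)}$. Then $\kappa_{p+1}-\kappa_2=\sum_ng_n(n^p-n)$, which is divisible by $p$. □

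**Theorem 5.** *Let $\sigma$ be large. Let $p$ be the least odd prime that divides neither $T$ nor the integer nearest to $T^2\sigma^2$. Every sum $X$ of $T$-sided integer dice, however many, satisfies*
$$SD(X,Z_\sigma)\ \ge\ (\sigma\log^5\sigma)^{-(p+1)}\ \ge\ \exp(-C\log^2\sigma).$$

*Proof:* The product of the odd primes below $p$ is $O(\sigma^2)$, so Chebyshev's estimate gives $p=O(\log\sigma)$. This proves the second inequality.

Write the middle quantity as $2^{-\lambda}$, so that $p+1\le\lambda=O(\log^2\sigma)$. Suppose that $SD(X,Z_\sigma)<2^{-\lambda}$. By Lemma 5, the Taylor polynomial of $\psi$ of degree $\lceil\lambda\rceil$ is $O(2^{-\lambda})$ on $[-c/2,c/2]$. Applying Markov's inequality $r$ times gives $|\psi^{(r)}(0)|\le2^{-\lambda}(C\lambda^2)^r$ for $1\le r\le p+1$. Consequently
$$(T\sigma)^r|\psi^{(r)}(0)|\le(C/\log\sigma)^{p+1}<\tfrac12 .$$
For $r=2$, this says that $T^2\kappa_2(X)$ is the integer nearest to $T^2\sigma^2$. For $r=p+1$, it says that the integer $T^{p+1}\kappa_{p+1}(X)$ is zero. By Lemma 6, $p$ divides $T^2\kappa_2(X)$, a contradiction. □

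For example, if $T$ is a power of two and $\sigma$ is an integer not divisible by $3$, the error is at least $\sigma^{-4-o(1)}$. For any fixed $T$, widths that are powers of two must satisfy $\sigma\ge2^{\Omega(\lambda)}$ to allow error $2^{-\lambda}$. So the hypothesis of Theorem 3 can be improved only in the constant in its exponent. Special widths do better, and nearly meet the general bound.

**Theorem 6.** *Let $T\ge5$. There are arbitrarily large $\sigma$ for which some sum $X$ of $T$-sided integer dice satisfies*
$$SD(X,Z_\sigma)\le\exp(-c\log^2\sigma/\log\log\sigma).$$

The proof is in Appendix A.2.

## 6 Conclusions

For wide Gaussian noise, the chain in a dice ensemble can be replaced by plain addition of polynomially many dice. Five faces are necessary and sufficient for this, and from random bits a single layer of multiplications is necessary and sufficient. For noise of width polynomial in $\lambda$, addition of fixed-size dice cannot reach error $2^{-\lambda}$, because their cumulants obey congruences that those of the Gaussian violate.

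**Limitations and Future Work.**

- *Explicit Tables.* Theorem 1 is an existence result. The tables are public and depend only on $T$, $\lambda$ and $\sigma$, but we give no polynomial-time procedure for finding them.
- *Number of Dice.* We have not optimized the exponent $C$, and we claim no practical speedup over [5]. A sum of $k$ dice has an atom of mass at least $T^{-k}$, so Theorem 2 needs $\Omega(\lambda)$ dice. The true exponent is open.
- *Narrow Noise.* A factor $\log\log\sigma$ separates the exponents in Theorems 5 and 6.

## A Supplementary Methods

### A.1 Proof of Lemma 4

We take $\mathcal K=\mathcal K_0\cup\mathcal K_1$. The family $\mathcal K_1$ is chosen in Step 3, independently of the test, and
$$\mathcal K_0=\{\rho S(s):\ |s|\le1,\ 0\le\rho\le\operatorname{Im}z_1(s)\}.$$
Let $H\ge-1$ on $\mathcal K$. Define
$$h(z)=\operatorname{Re}\sum_rc_rz^{-r},\qquad\Omega=\{z:\operatorname{Im}z\ge1,\ \operatorname{sl}(z)\le\tau\},$$
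$$M(y)=\sup\{(\operatorname{Im}z)^2|h(z)|:\ \operatorname{Im}z\ge y,\ \operatorname{sl}(z)\le4\tau/5\},\qquad B=M(4/3).$$
The function $M$ is finite and nonincreasing. The function $h$ is harmonic, and $h(-\bar z)=h(z)$ because every $r$ is even.

The zeros of $\rho S(s)$ are $z_j(s)/\rho$. By Lemma 2, the first zeros of the nonconstant dice in $\mathcal K_0$ lie in $\Omega$, and they cover $\Omega$ up to the reflection $z\mapsto-\bar z$.

Suppose $D\in\mathcal K_0$ has first zero $\zeta$, with $\operatorname{Im}\zeta=y$. For $j\ge2$, its $j$th zero has slope at most $4\tau/5$ and imaginary part at least $(4j-3)y/3$. Since $\sum_{j\ge2}9/(4j-3)^2<1$, equation (1) gives
$$|H(D)-h(\zeta)|\le M(5y/3)/y^2.\tag{3}$$
It follows that
$$h(z)\ge-1-M(5y/3)/y^2\qquad(z\in\Omega,\ y=\operatorname{Im}z).\tag{4}$$

**Step 1: The test decays at most polynomially.** Let $y\ge4/3$. By (4), the harmonic function $h+1+2M(5y/4)/y^2$ is nonnegative on the domain
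$$\{z:\ \operatorname{sl}(z)<\tau,\ 3y/4<\operatorname{Im}z<2y\}.$$
At $z=5iy/4$ its value is at most $1+3M(5y/4)/y^2$. Harnack's inequality therefore gives $|h|\le C(1+M(5y/4)/y^2)$ on the compact set
$$\{z:\ \operatorname{sl}(z)\le4\tau/5,\ y\le\operatorname{Im}z\le5y/4\}.$$
By scale invariance, $C$ does not depend on $y$. Thus $M(y)\le C(y^2+M(5y/4))$. Iterating $O(\log Y)$ times gives an integer $\gamma$, depending only on $T$, such that
$$B\le Y^\gamma\,(1+M(Y))\qquad\text{for all }Y\ge2.\tag{5}$$

**Step 2: Bounding the coefficients.** Let $e^{i\theta}$ lie in the upper half-plane and have slope at most $4\tau/5$. The polynomial
$$x\mapsto h(e^{i\theta}/x)=\sum_rc_r\cos(r\theta)\,x^r$$
is bounded in absolute value by $B$ on an interval $[0,c]$. Markov's inequality, applied $r$ times, gives $|c_r\cos r\theta|\le(CR^2)^rB$. The angle $\theta$ ranges over a fixed interval of positive length, so for each $r$ we can choose it with $|\cos r\theta|\ge c$. Hence
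$$|c_r|\le(CR^2)^rB.\tag{6}$$

**Step 3: Small dice.** Put $r_0=2\gamma+6$, and consider a nonzero vector $(b_4,b_6,\dots,b_{r_0})$. Apply Lemma 3 at the largest $r$ with $b_r\ne0$, and scale up the resulting die. This gives an admissible $F$ with $\sum b_rP_r(F)<0$. By compactness of the unit sphere, there is a finite set $\mathcal F$ of admissible dice, depending only on $T$, such that for all $b$,
$$\sum_{r\le r_0}|b_r|\le C\max_{F\in\mathcal F}\Big(-\sum_{r\le r_0}b_rP_r(F)\Big).\tag{7}$$
By continuity, we may take the faces of these dice to be rational. By Fact 1, there is $C_1\ge1$ with $|P_r(F)|\le C_1^r$ for all $F\in\mathcal F$ and all $r\ge 2$.

Let $Y=C_2R^4$ for a large integer constant $C_2$, and set
$$\mathcal K_1=\{\rho F:\ F\in\mathcal F,\ 0\le\rho\le1/Y\}.$$
By (6),
$$\sum_{r>r_0}|c_r|(C_1/Y)^r\le B\sum_{r=r_0+2,\,r_0+4,\dots}Y^{-r/2}\le BY^{-\gamma-3}.$$
Since $H(F/Y)\ge-1$, the terms of $H(F/Y)$ with $r\le r_0$ sum to at least $-1-BY^{-\gamma-3}$. Apply (7) with $b_r=c_rY^{-r}$, taking $c_r=0$ for $r>R$, and add back the higher terms. This gives
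$$\sum_r|c_r|(C_1/Y)^r\le C\,(1+BY^{-\gamma-3}),\tag{8}$$
where $C$ does not depend on $C_2$.

Now $M(Y)\le Y^2\sum_r|c_r|Y^{-r}$, so (5) and (8) give
$$B\le CY^{\gamma+2}+CB/Y.$$
For large $C_2$, the last term is at most $B/2$. Therefore $B\le R^C$. Inequality (6) now gives the required bound on the coefficients, and (8) gives $|H|\le R^C$ on $\mathcal K_1$.

**Step 4: Reaching the boundary.** By (3), it remains to bound $|h|$ on $\Omega$. The map $w=1/z$ sends $\Omega\cup\{\infty\}$ to a compact convex set $\Omega'$, the intersection of a sector with the disc $|w+i/2|\le1/2$. The function $g(w)=h(1/w)+1+B$ is a harmonic polynomial of degree at most $R$. It is nonnegative on $\Omega'$ by (4), and at the interior point $w_0=-i/2$ it is at most $1+2B$.

Let $w^*$ maximize $g$ on $\Omega'$, and put $w(t)=w^*+t(w_0-w^*)$. Markov's inequality on $0\le t\le1$ gives $g(w(t_0))\ge g(w^*)/2$ at $t_0=1/(4R^2)$. By convexity, $\Omega'$ contains the disc of radius $ct$ about $w(t)$. So $O(\log R)$ applications of Harnack's inequality on discs connect $w(t_0)$ to $w_0$, each losing a constant factor. Thus $g(w^*)\le R^C(1+2B)$, and $|H|\le R^C$ on $\mathcal K_0$. □

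### A.2 Proof of Theorem 6

Let $R$ be large and even. Take $\mathcal K$ from Appendix A.1, and $v$ and $K$ from the proof of Theorem 1.

**Passing to a grid.** For a suitable integer $A=R^{O(1)}$, let $\mathcal D$ consist of the dice in $\mathcal K$ with faces in $A^{-1}\mathbb Z$. We claim that $H\ge-1$ on $\mathcal D$ implies $H\ge-2$ on $\mathcal K$.

Put $\mu=\max_{\mathcal K}(-H)$, so that $|H|\le K\mu$ on $\mathcal K$ by Lemma 4. On $\mathcal K_0$, a test is a polynomial of degree at most $R$ in $(\rho,\rho s)$. Since $z_1$ is smooth, these parameters range over a fixed region with Lipschitz boundary. Each point of the region therefore lies in a triangle of fixed shape and size inside it. On that triangle, Markov's inequality bounds the gradient by $CR^2K\mu$, and there is a grid point within distance $C/A$.

The family $\mathcal K_1$ consists of finitely many segments with fixed rational directions, and the same argument applies along them. For suitable $A$, every value of $H$ on $\mathcal K$ is thus within $\mu/2$ of a value on $\mathcal D$. Hence $\mu\le2$, as claimed.

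**Real multiplicities.** Multiply the dice of $\mathcal D$ by $A$, and add the die $[1,0,\dots,0]$ to $\mathcal D$. Let $\mathcal D^*$ be the list of dice $nD$ with $D\in\mathcal D$ and $1\le n\le R$. It contains $R^{O(1)}$ integer dice, each of range $R^{O(1)}$.

By the claim, the coefficient bound in Lemma 4, and Fact 1, every test that is at least $-1$ on $\mathcal D$ is at most $R^{O(R)}$ on $\mathcal D^*$. By separation, each vector $-v(F)$ with $F\in\mathcal D^*$ is a nonnegative combination of $v(\mathcal D)$ of total weight $R^{O(R)}$. Adding these relations gives weights $1\le x_F\le R^{O(R)}$ with $\sum_Fx_Fv(F)=0$.

**Integer multiplicities.** For a positive integer $N$, take $R!\lfloor Nx_F\rfloor$ copies of each $F\in\mathcal D^*$. For even $r\in[4,R]$, their total $r$th cumulant is $R!\,g_r$, where
$$g_r=\sum_F\lfloor Nx_F\rfloor\kappa_r(F)=-\sum_F\{Nx_F\}\kappa_r(F).$$
Thus $|g_r|\le R^{O(R)}$. Since $\kappa_r(nD)=n^r\kappa_r(D)$, we can write $g_r=\sum_{D\in\mathcal D}m_{D,r}\kappa_r(D)$ with integers $m_{D,r}$. These can be taken of size $R^{O(R)}$: fix $D_0$ with $\kappa_r(D_0)\neq0$, reduce all other coefficients modulo the integer $T^r\kappa_r(D_0)$, and solve for the remaining one.

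Lagrange interpolation at $0,1,\dots,R$ gives integers $\ell_{n,r}$ of size $R^{O(R)}$ with
$$\sum_{n=1}^R\ell_{n,r}\,n^{r'}=R!\cdot\mathbf 1[r'=r]\qquad(1\le r'\le R).$$
Lowering the multiplicity of $nD$ by $\sum_rm_{D,r}\ell_{n,r}$ therefore cancels every even cumulant of order $4$ to $R$ exactly.

These corrections are bounded independently of $N$. So there is an integer $\Lambda=R^{\Theta(R)}$ such that, for $N=\Lambda^{10}$, all multiplicities lie in $[N,N\Lambda]$. Let $X$ be the difference of two independent copies of the resulting sum, and put $\sigma^2=\operatorname{Var}X$. Enlarging $\Lambda$ if necessary, we have $cN\le\sigma^2\le N\Lambda^2$. Hence $N\ge\sigma^{5/3}$ and $\log\sigma=\Theta(R\log R)$.

**The error.** For $|t|\le\sigma^{-1/2}$, Fact 1 gives
$$\big|\log\varphi_X(t)+\tfrac12\sigma^2t^2\big|\le4\sigma\,(R^C\sigma^{-1/2})^{R-1}\le\sigma^{-R/3}.$$
For $\sigma^{-1/2}\le|t|\le\pi$, the $N$ copies of $[1,0,\dots,0]$ give $|\varphi_X(t)|\le e^{-cN/\sigma}\le e^{-c\sigma^{2/3}}$.

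By (2) and Fourier inversion, the masses of $X$ and $Z_\sigma$ differ by $O(\sigma^{-R/3})$ at each integer. Summing over $|x|\le\sigma^2$ and using the tail bound for $Z_\sigma$ gives $SD(X,Z_\sigma)\le\sigma^{-R/4}$. Finally, $R\ge c\log\sigma/\log\log\sigma$. □
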